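# Division Rules and Admissibility in a Real-Valued Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known axiom system for the modal-multiplicative fragment of the real-valued modal logic K(A) has a rule for division by each integer $n\ge2$. Division by every prime is shown to be needed in this system. More generally, the fragment has no finite axiomatization, in its own language, by rules that preserve validity in individual Kripke models. A finite axiomatization is nevertheless obtained by replacing all the division rules with one admissible rule. Admissibility of rules is then proved to be $\Pi^0_1$-complete for both the fragment and the full logic, although validity is decidable and every formula is unifiable.

## 1. Introduction

Abelian logic [2, 11] takes real numbers as truth values and reads implication as subtraction. Its minimal modal extension K(A), in which $\Box$ takes infima over accessible worlds, was introduced by Diaconescu, Metcalfe, and Schnüriger [4, 5]. They proved that K(A) is decidable and axiomatized its modal-multiplicative fragment, whose only connectives are $\to$ and $\Box$. Their system avoids the infinitary rules used for Łukasiewicz modal logic in [6] and for a pointed version of K(A) in [7]. An S5 version of the logic and of its fragment was axiomatized by Metcalfe and Tuyt [10].

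Each rule of the system in [5] is finitary, but there are infinitely many of them: for every $n\ge2$, the rule $(\mathrm{con}_n)$ infers $\varphi$ from the sum of $n$ copies of $\varphi$. Without the modal operator these *division rules* add no theorems, and with the lattice connectives they are derivable already in Abelian logic. In this paper we ask whether the modal-multiplicative fragment needs them, and which other rules could take their place. These questions do not seem to have been considered before.

The answer depends on what is required of a rule. Call a rule *sound* if it preserves validity in each Kripke model, and *admissible* if its substitution instances preserve validity in the logic. We show that a single admissible rule can replace all the division rules, giving a finite axiomatization (Theorem 3.3). Unlike the irreflexivity-style rules of classical modal logic (see [18]), this rule has no side condition and is closed under substitution. On the other hand, no finite set of sound rules in the language of the fragment suffices, and in the system of [5] division by every prime is needed (Theorem 4.4). The argument against finite sets of sound rules applies to every class of frames containing the three-element cluster, and so also to the fragment studied in [10].

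This gap makes it natural to look for a description of all the admissible rules. Our main result is that no effective description exists: admissibility is $\Pi^0_1$-complete for the fragment and for K(A) (Theorem 5.7). For comparison, admissibility is decidable for K4 and S4 [16] and for propositional Łukasiewicz logic [8]. A decidable modal logic with undecidable admissibility was constructed by Chagrov [3], and K with the universal modality is another example [19]. The closest result is Pawlowski's recent proof that unifiability, and hence admissibility, is undecidable for K itself [14]. That proof distinguishes worlds by variable-free formulas. In K(A) all such formulas have value $0$, and every formula is unified by substituting $\overline0$ for its variables. We use instead the fact that the premises of a rule can force two formulas to be proportional, which leads to a reduction from Hilbert's tenth problem.

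## 2. The Logic and Its Rules

In this section we recall what we need from [5] and fix our terminology for rules. We take $\mathbb N$ to include $0$.

### 2.1. Kripke Semantics

The language $\mathcal L$ of K(A) has connectives $\land,\lor,\&,\to,\overline0,\Box$. We write $+$ for $\&$. A *model* $\langle W,R,V\rangle$ is a Kripke frame with a bounded map $V\colon\mathrm{Var}\times W\to\mathbb R$. The connectives $\land,\lor,+,\overline0$ are interpreted at each world as minimum, maximum, addition, and zero, and

$$V(\varphi\to\psi,x)=V(\psi,x)-V(\varphi,x),\qquad V(\Box\varphi,x)=\inf\{V(\varphi,y):Rxy\},$$

where $\inf\emptyset=0$. A formula is *valid in a model* if its value is non-negative at every world, and *valid* if it is valid in all models. We put

$$\lnot\varphi:=\varphi\to\overline0,\qquad\Diamond\varphi:=\lnot\Box\lnot\varphi,\qquad0\varphi:=\overline0,\qquad(n+1)\varphi:=\varphi+n\varphi.$$

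The language $\mathcal L_m$ of the *modal-multiplicative fragment* has only $\to$ and $\Box$. Here $\overline0$ abbreviates $p_0\to p_0$ for a reserved variable $p_0$, and $\varphi+\psi$ abbreviates $\lnot\varphi\to\psi$.

We denote a pointed model by its distinguished world $x$, and write $\varphi(x)$ for $V(\varphi,x)$. The following facts are proved by routine inductions on formulas.

**(F1)** Given pointed models $x_1,\dots,x_k$, let $[x_1,\dots,x_k]$ be their disjoint union together with a new distinguished world that sees exactly $x_1,\dots,x_k$ and gives every variable the value $0$. Values of formulas at the old worlds are unchanged.

**(F2)** For $\lambda\ge0$, let $\lambda x$ be obtained by multiplying the valuation by $\lambda$. Then $\varphi(\lambda x)=\lambda\varphi(x)$.

**(F3)** If $\varphi$ has modal depth at most $d$, then $\varphi(x)$ is also its value at the root of the tree of paths from $x$ of length at most $d$, where each path carries the valuation of its endpoint. In particular, $\varphi(x)=0$ if all variables vanish within $d$ steps of $x$.

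### 2.2. Sound and Admissible Rules

A *rule* $\Sigma/\varphi$ consists of a finite set $\Sigma$ of premises and a conclusion $\varphi$. An axiom is a rule without premises. An *axiom system* is a set of rules, and derivations may use any of their substitution instances.

A rule is *sound for a frame* if its conclusion is valid in every model on that frame in which its premises are valid. It is *sound* if it is sound for every frame. A rule is *admissible in* K(A) if every substitution of $\mathcal L$-formulas that makes its premises valid makes its conclusion valid. *Admissibility in the fragment* is defined in the same way, using $\mathcal L_m$-rules and substitutions of $\mathcal L_m$-formulas. Sound rules are admissible.

The system $\mathrm{K(A_m)}$ of [5] consists of the following sound $\mathcal L_m$-rules, where $n\ge2$:

$$\begin{array}{ll}
(\mathrm B)\ \ (p\to q)\to((q\to r)\to(p\to r))\qquad&(\mathrm K)\ \ \Box(p\to q)\to(\Box p\to\Box q)\\
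(\mathrm C)\ \ (p\to(q\to r))\to(q\to(p\to r))&(\mathrm D_n)\ \ \Box(np)\to n\Box p\\
(\mathrm I)\ \ p\to p&(\mathrm{mp})\ \ p,\ p\to q\ /\ q\\
(\mathrm A)\ \ ((p\to q)\to q)\to p&(\mathrm{nec})\ \ p\ /\ \Box p\\
&(\mathrm{con}_n)\ \ np\ /\ p
\end{array}$$

**Theorem 2.1** ([5]). *Validity of $\mathcal L$-formulas is decidable. An $\mathcal L_m$-formula is valid if and only if it is derivable in $\mathrm{K(A_m)}$.*

Let $\mathrm K_0$ be the finite system consisting of (B), (C), (I), (A), (K), $(\mathrm D_2)$, (mp), and (nec).

## 3. A Finite Axiom System

In this section we replace the division rules by one admissible rule. Both here and in Section 5, the main tool is the formula

$$\varphi\parallel\psi\ :=\ \Box(\varphi+\psi)\to(\Box\varphi+\Box\psi).$$

The converse implication is always valid, so this formula says that $\Box$ is additive on $\varphi$ and $\psi$. As in the theory of comonotone additivity [17], this restricts how the two formulas can vary together. Consider the rule

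$$(\mathrm{split})\qquad p\parallel q,\ \ p+q\ \ /\ \ p.$$

It is not sound: take one reflexive world where $p$ has value $-1$ and $q$ has value $1$.

**Lemma 3.1.** *The rule* (split) *is admissible in* K(A) *and in the fragment.*

*Proof.* Suppose that $\varphi+\psi$ is valid and $\varphi(x)<0$. Then $\psi(x)>0$. At $[x,0x]$, the formulas $\Box\varphi$, $\Box\psi$, and $\Box(\varphi+\psi)$ have values $\varphi(x)$, $0$, and $0$. So $\varphi\parallel\psi$ is not valid. ∎

Next we record what can be derived without division. The non-modal part of the following lemma goes back to [11].

**Lemma 3.2.** *In any $\mathcal L_m$-system containing $\mathrm K_0$, let $\varphi\sqsubseteq\psi$ mean that $\varphi\to\psi$ is derivable. Modulo the induced equivalence, the formulas form a partially ordered abelian group in which $a\to b=b-a$ and the non-negative elements are the classes of derivable formulas. Moreover,*

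$$\Box a+\Box b\sqsubseteq\Box(a+b)\qquad\text{and}\qquad\Box(na)=n\Box a\quad(n\in\mathbb N).$$

*Proof.* By (I) and (B), $\sqsubseteq$ is a preorder. By (B) and (C), $\to$ is antitone in its first argument and monotone in its second, and by (nec) and (K), $\Box$ is monotone. So the operations pass to the quotient, where (C), (I), and (A) give

$$a\to(b\to c)=b\to(a\to c),\qquad(a\to b)\to b=a.$$

Given $b$ and $c$, put $a=c\to b$, so that $c=a\to b$. Then $(b\to b)\to c=a\to((b\to b)\to b)=c$, and hence $c\to c=((b\to b)\to c)\to c=b\to b$. Therefore $c\to c=\overline0$, $\overline0\to c=c$, and $\lnot\lnot c=c$ for all $c$.

The first identity shows that $a+b=\lnot a\to(\lnot b\to\overline0)$ is commutative and that $a+(b+c)=b+(a+c)$, so $+$ is associative. Also $\overline0+b=b$, $a+\lnot a=\overline0$, and $a\to b=\lnot a+b$. Addition is monotone, and $\varphi$ is derivable exactly when $\overline0\to\varphi$ is.

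Axiom (K) now reads $\Box a+\Box b\sqsubseteq\Box(a+b)$. This gives $\Box\overline0\sqsubseteq\overline0$, and (nec) gives the converse. Hence $n\Box a\sqsubseteq\Box(na)$ for all $n$. Choosing $k$ with $2^k\ge n$ and iterating $(\mathrm D_2)$, we obtain

$$\Box(na)+(2^k-n)\Box a\ \sqsubseteq\ \Box(2^ka)\ \sqsubseteq\ 2^k\Box a,$$

so $\Box(na)\sqsubseteq n\Box a$. ∎

**Theorem 3.3.** *An $\mathcal L_m$-formula is valid if and only if it is derivable in the finite system obtained by adding* (split) *to $\mathrm K_0$.*

*Proof.* All the rules are admissible, so derivable formulas are valid. For the converse, Lemma 3.2 yields every $(\mathrm D_n)$, so by Theorem 2.1 it suffices to show that the derivable formulas are closed under $(\mathrm{con}_n)$. Suppose that $n\varphi$, that is, $\varphi+(n-1)\varphi$, is derivable. By Lemma 3.2, so is $\varphi\parallel(n-1)\varphi$, since both sides of this implication are equivalent to $n\Box\varphi$. Now (split) gives $\varphi$. ∎

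## 4. The Limits of Sound Rules

In this section we show that the use of an unsound rule in Theorem 3.3 cannot be avoided. We evaluate formulas in an ordered group with torsion of prime order $\ell$, and show that a fixed sound rule cannot detect this torsion when $\ell$ is large.

### 4.1. A Formula for Each Prime

For a prime $\ell$, let $\chi_1=q+\ell p$, $\chi_2=\ell p\to q$, and $\chi_3=\lnot q$, and define

$$\theta_\ell\ :=\ (\Box\chi_1+\Box\chi_2+\Box\chi_3)\to\big(\Box p+(\ell-1)\Box\lnot p+\Box(q+(\ell-2)p)\big).$$

**Lemma 4.1.** *The formula $\ell\theta_\ell$ is derivable in $\mathrm K_0$. Hence $\theta_\ell$ is valid.*

*Proof.* In the group of Lemma 3.2, we have $\chi_1+\chi_3=\ell p$, $\chi_2+\chi_3=\ell\lnot p$, and $(\ell-1)\chi_1+\chi_2=\ell(q+(\ell-2)p)$. So

$$\begin{aligned}
\Box\chi_1+\Box\chi_3&\sqsubseteq\ell\,\Box p,\\
\Box\chi_2+\Box\chi_3&\sqsubseteq\ell\,\Box\lnot p,\\
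(\ell-1)\Box\chi_1+\Box\chi_2&\sqsubseteq\ell\,\Box(q+(\ell-2)p).
\end{aligned}$$

Adding these inequalities with weights $1$, $\ell-1$, and $1$ gives $\overline0\sqsubseteq\ell\theta_\ell$. ∎

### 4.2. Valuations with Torsion

Partially order the group $G_\ell=\mathbb Z\times\mathbb Z/\ell\mathbb Z$ by letting $(t,z)<(t',z')$ if and only if $t<t'$. So $(t,z)\ge0$ means that $t>0$ or $(t,z)=0$. Let $H_\ell$ be the subgroup of $G_\ell^3$ consisting of the triples

$$\big(g,\ \ g+(\ell b-a,\ a\bmod\ell),\ \ g+(\ell b+a,\ 0)\big)\qquad(g\in G_\ell,\ a,b\in\mathbb Z).$$

If two coordinates of such a triple have the same first component, then $a\in\{\ell b,-\ell b,0\}$. In that case $\ell$ divides $a$, and the two coordinates are equal. Hence every triple in $H_\ell$ has a least coordinate. Also, $H_\ell$ contains all constant triples.

An *$\ell$-valuation* is a map $v\colon\mathrm{Var}\to H_\ell$, extended to $\mathcal L_m$-formulas by

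$$v(\varphi\to\psi)=v(\psi)-v(\varphi),\qquad v(\Box\varphi)=(m,m,m),$$

where $m$ is the least coordinate of $v(\varphi)$. A formula *holds* under $v$ if all three coordinates of its value are $\ge0$. A rule is *$\ell$-correct* if its conclusion holds under every $\ell$-valuation under which its premises hold. This property passes to substitution instances. So a formula derived using $\ell$-correct rules holds under all $\ell$-valuations.

**Lemma 4.2.** *The rules of $\mathrm K_0$ are $\ell$-correct, and so is $(\mathrm{con}_n)$ if $\ell\nmid n$. The formula $\theta_\ell$ fails under some $\ell$-valuation.*

*Proof.* The axioms (B), (C), (I), and (A) take value $0$. For $u,u'\in H_\ell$ we have $\min u+\min u'\le\min(u+u')$ and $\min(2u)=2\min u$, which gives (K) and $(\mathrm D_2)$. The cases of (mp) and (nec) are immediate. If $\ell\nmid n$ and $n(t,z)\ge0$, then either $t>0$, or $t=0$ and $nz=0$. In both cases $(t,z)\ge0$.

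For the last claim, let $v(p)=(0,(-1,1),(1,0))$ and $v(q)=(0,(\ell,0),(\ell,0))$. We compute:

| Formula | Value | Least coordinate |
|---|---|---|
| $\chi_1$ | $(0,\ 0,\ (2\ell,0))$ | $0$ |
| $\chi_2$ | $(0,\ (2\ell,0),\ 0)$ | $0$ |
| $\chi_3$ | $(0,\ (-\ell,0),\ (-\ell,0))$ | $(-\ell,0)$ |
| $p$ | $(0,\ (-1,1),\ (1,0))$ | $(-1,1)$ |
| $\lnot p$ | $(0,\ (1,-1),\ (-1,0))$ | $(-1,0)$ |
| $q+(\ell-2)p$ | $(0,\ (2,-2),\ (2\ell-2,0))$ | $0$ |

Every coordinate of $v(\theta_\ell)$ is therefore $(-1,1)+(1-\ell,0)+(\ell,0)=(0,1)$, which is not $\ge0$. ∎

Let $\mathfrak C_3$ be the frame with worlds $1,2,3$ and the universal relation. The next proof uses Dirichlet's pigeonhole argument for lifting a small set of residues to the integers, known as rectification (see [1]).

**Lemma 4.3.** *Suppose that an $\mathcal L_m$-rule with $s$ distinct subformulas is sound for $\mathfrak C_3$. Then it is $\ell$-correct for every prime $\ell>3^{3s}$.*

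*Proof.* Suppose that the premises hold under an $\ell$-valuation $v$ and the conclusion does not. Let $T\subseteq G_\ell$ be the set of coordinates of values of subformulas of the rule, and let $Z$ be the set of their second components. Then $|Z|\le3s$.

For each $\lambda\in\{0,\dots,\ell-1\}$, record which of the three equal half-open parts of $[0,\ell)$ contains the residue of $\lambda z$, for every $z\in Z$. Since $\ell>3^{|Z|}$, two choices of $\lambda$ give the same record. Their difference $\mu$ is not divisible by $\ell$, and each $\mu z$ has an integer representative $\rho(z)$ with $|\rho(z)|<\ell/3$. Note that $\rho(z)=0$ if and only if $z=0$. If $z,z',z'-z\in Z$, then $\rho(z'-z)-\rho(z')+\rho(z)$ is a multiple of $\ell$ of absolute value less than $\ell$, and so is zero.

Define $h\colon T\to\mathbb R$ by $h(t,z)=t+\rho(z)/\ell$. This map preserves differences that lie in $T$. Since $|\rho(z)/\ell|<1/3$, it also preserves the order and sends non-negative elements to non-negative numbers.

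Some coordinate $(t,z)$ of the value of the conclusion has $t<0$, or has $t=0$ and $z\ne0$. Replacing $\mu$ and $\rho$ by their negatives if necessary, we may assume that $h(t,z)<0$.

Now define a model on $\mathfrak C_3$ by $V(p,i)=h(v(p)_i)$ for the variables of the rule, giving all other variables the value $0$. By induction, $V(\chi,i)=h(v(\chi)_i)$ for every subformula $\chi$ of the rule. The premises are valid in this model and the conclusion is not, contradicting soundness. ∎

**Theorem 4.4.**

1. *Let $\mathcal C$ be a class of frames containing $\mathfrak C_3$. No finite set of $\mathcal L_m$-rules that are sound for the frames in $\mathcal C$ derives all $\mathcal L_m$-formulas valid in the models on these frames. In particular, the modal-multiplicative fragment of* K(A) *has no finite axiomatization by sound $\mathcal L_m$-rules.*
2. *Let $N\subseteq\{2,3,\dots\}$. The extension of $\mathrm K_0$ by the rules $(\mathrm{con}_n)$, $n\in N$, derives $\theta_\ell$ if and only if $\ell$ divides a member of $N$. It derives all valid $\mathcal L_m$-formulas if and only if every prime divides a member of $N$.*

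*Proof.* (1) By Lemma 4.3, the finitely many rules are all $\ell$-correct for some prime $\ell$. By Lemma 4.2 they do not derive $\theta_\ell$, which is valid by Lemma 4.1.

(2) If $\ell$ divides no member of $N$, then $\theta_\ell$ is not derivable, by Lemma 4.2. If $\ell$ divides $n\in N$, then derivability of $\ell\varphi$ implies that of $n\varphi$, by Lemma 3.2, and hence that of $\varphi$. In particular, $\theta_\ell$ is derivable. If this holds for every prime, then the derivable formulas are closed under every $(\mathrm{con}_n)$, and Lemma 3.2 and Theorem 2.1 give completeness. ∎

## 5. Undecidability of Admissibility

In this section we reduce Hilbert's tenth problem to non-admissibility. We first express multiplication by unknown real coefficients. We then obtain integers from modal depth, representing $n$ by a formula $\Diamond^nw$ that behaves approximately like the monomial $X^n$. Monomials are used to encode integers in Narendran's work on polynomial semirings [12], and the recovery of integer solutions from approximate real ones goes back to Richardson [15].

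Throughout the section, we regard formulas as real-valued functions on pointed models. Equality, order, and real linear combinations are understood pointwise.

### 5.1. Unknown Coefficients

**Lemma 5.1.** *Let $\varphi$ and $\psi$ be valid $\mathcal L$-formulas. Then $\varphi\parallel\psi$ is valid if and only if $\varphi$ and $\psi$ are linearly dependent.*

*Proof.* If they are dependent, then one is a non-negative multiple of the other, and infima commute with non-negative multiples.

If they are independent, then there are pointed models $x,y$ with $\varphi(x)\psi(y)>\varphi(y)\psi(x)\ge0$. Choose $\lambda$ slightly larger than $\psi(x)/\psi(y)$ and put $y'=\lambda y$. By (F2), $\varphi(y')<\varphi(x)$ and $\psi(x)<\psi(y')$. At $[x,y']$, the value of $\Box\varphi+\Box\psi$ is $\varphi(y')+\psi(x)$. This is smaller than the values of $\varphi+\psi$ at both $x$ and $y'$, so $\varphi\parallel\psi$ is not valid. ∎

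A *constraint system* has finitely many *scalar unknowns*, finitely many *formula unknowns*, a further symbol $w$, and finitely many constraints of two kinds:

- inequations between polynomials in the scalar unknowns with coefficients in $\mathbb N$;
- inequations between finite sums of terms $P\cdot g$ and $P\cdot\Diamond g$, where $P$ is such a polynomial and $g$ is a formula unknown or $w$.

A *solution* assigns non-negative reals to the scalar unknowns, valid $\mathcal L$-formulas to the formula unknowns, and to $w$ a formula $\Box\chi\to\Diamond\chi$ that is not identically zero, so that all constraints hold. It is *integral* if all its scalars are in $\mathbb N$ and all its formulas are $\mathcal L_m$-formulas.

Any formula $w$ of the form $\Box\chi\to\Diamond\chi$ is valid. Moreover, for every pointed model $x$ and formula $g$,

$$w([x])=0\qquad\text{and}\qquad(\Diamond g)([x])=g(x).\tag{1}$$

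If $w(x)>0$, evaluating at $[x]$ and at $x$ shows that $w$ and $\Diamond w$ are linearly independent.

**Lemma 5.2.** *From a constraint system one can compute an $\mathcal L_m$-rule such that:*

1. *if the system has an integral solution, then the rule is not admissible in the fragment;*
2. *if the rule is not admissible in* K(A)*, then the system has a solution.*

*Proof.* Fix a variable $r$, let $w$ be $\Box r\to\Diamond r$, and take $\lnot w$ as the conclusion. A substitution makes the conclusion invalid exactly when it makes $w$ non-zero.

For each formula unknown $g$, we use a variable $g$ and add the premise $g$. For each scalar unknown $a$, we use a variable $s_a$ and add the premises $s_a$ and $w\parallel s_a$. By Lemma 5.1, under a substitution making $w$ non-zero, these two premises are valid exactly when $s_a=\lambda w$ for some $\lambda\ge0$. We take this $\lambda$ as the value of $a$.

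To express products, given formulas $s$ and $\varphi$, we write $s*\varphi$ for a new variable $y$ that comes with the premises

$$y,\qquad\varphi\parallel y,\qquad(\varphi+w)\parallel(y+s),\qquad(\varphi+\Diamond w)\parallel(y+\Diamond s).$$

Suppose that, after a substitution, $w\ne0$, $\varphi$ is valid, and $s=\lambda w$ with $\lambda\ge0$. We claim that these four premises are valid if and only if $y=\lambda\varphi$.

Since $\Diamond s=\lambda\Diamond w$, the right-to-left direction follows from Lemma 5.1. Conversely, $\varphi+w$ and $\varphi+\Diamond w$ are non-zero, so the same lemma gives reals $\mu,\mu'$ with

$$y+\lambda w=\mu(\varphi+w),\qquad y+\lambda\Diamond w=\mu'(\varphi+\Diamond w).$$

If $\varphi=0$, then $y$ is a multiple of both $w$ and $\Diamond w$, so $y=0$. Otherwise $y=\nu\varphi$ for some $\nu$, and $\varphi$ is linearly independent of at least one of $w$ and $\Diamond w$. Comparing coefficients in the corresponding equation gives $\nu=\lambda$. This proves the claim.

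Now translate polynomial expressions by

$$0^\circ=\overline0,\quad1^\circ=w,\quad a^\circ=s_a,\quad(P+Q)^\circ=P^\circ+Q^\circ,\quad(PQ)^\circ=P^\circ*Q^\circ.$$

Translate $P\cdot g$ and $P\cdot\Diamond g$ as $P^\circ*g$ and $P^\circ*\Diamond g$, and translate sums as sums. For each constraint $S\le T$, add the premise $S^\circ\to T^\circ$.

Suppose that a substitution makes all the premises valid and $w$ non-zero. By the claim and induction, $P^\circ$ equals $w$ multiplied by the value of $P$, and every translated term has its intended value. The premises $S^\circ\to T^\circ$ then say exactly that the constraints hold. This proves (2). Conversely, an integral solution determines such a substitution in $\mathcal L_m$, since the intended value of each $s_a$ and each product variable is a natural multiple of an $\mathcal L_m$-formula. This proves (1). ∎

### 5.2. Approximate Powers

Fix a scalar unknown $\kappa$. For a formula unknown $f$ and scalar polynomials $a,b$, let $\mathrm{Pow}(f;a,b)$ denote the pair of constraints

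$$\Diamond g+b\cdot w\ \le\ a\cdot g+f\ \le\ \kappa\cdot\Diamond g+b\cdot w,\tag{2}$$

where $g$ is a new formula unknown for each use of Pow. The intended meaning is that $f=\Diamond^nw$ and $b=a^n$. The factor $\kappa$ compensates for the failure of $\Diamond$ to preserve sums.

**Lemma 5.3.** *Let $w$ be a valid $\mathcal L_m$-formula, and let $a,n,\kappa$ be positive integers with $\kappa\ge n$. Then (2) holds with $f=\Diamond^nw$, $b=a^n$, and some valid $\mathcal L_m$-formula $g$.*

*Proof.* Put

$$g=\sum_{j<n}a^{n-1-j}\Diamond^jw,\qquad g'=\sum_{j<n}a^{n-1-j}\Diamond^{j+1}w.$$

Then $ag+f=g'+bw$. Since $\Diamond$ is subadditive, $\Diamond g\le g'$. Each summand of $g$ is non-negative and so is at most $g$. Hence each of the $n$ summands of $g'$ is at most $\Diamond g$, and $g'\le n\Diamond g\le\kappa\Diamond g$. ∎

In the other direction, a solution gives a polynomial for each $f$, which need not be a monomial.

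**Lemma 5.4.** *Suppose that a solution with $\kappa>0$ satisfies finitely many conditions $\mathrm{Pow}(f;a,b)$, each with $a>0$. Then there is a polynomial $\hat f$ with non-negative real coefficients for each $f$, such that for every one of these conditions*

$$\hat f(a/\kappa)\ \le\ b\ \le\ \hat f(a).$$

*Proof.* Let $\zeta$ be the sum of $w$ and all the auxiliary formulas $g$ of these conditions. It is valid and not identically zero. By (F3), it is positive somewhere in a tree model of finite height. Choose a node $x_0$ with $\zeta(x_0)>0$ as far from the root as possible. Every $g$ vanishes at all successors of $x_0$, so $(\Diamond g)(x_0)=0$.

By (2), $a\,g(x_0)\le b\,w(x_0)$ for each condition. If $w(x_0)=0$, this would give $\zeta(x_0)=0$. So $w(x_0)>0$, and by (F2) we may assume that $w(x_0)=1$.

Put $x_{j+1}=[x_j]$ for $j\in\mathbb N$, and for a formula $\varphi$ define

$$\hat\varphi(X)=\sum_{j\ge0}\varphi(x_j)X^j.$$

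By (F3), $\varphi(x_j)=0$ when $j$ exceeds the modal depth of $\varphi$. So $\hat\varphi$ is a polynomial, and its coefficients are non-negative if $\varphi$ is valid. By (1) and the choice of $x_0$, we have $\hat w=1$ and $\widehat{\Diamond g}=X\hat g$. Hence (2) gives, coefficient by coefficient,

$$X\hat g+b\ \le\ a\hat g+\hat f\ \le\ \kappa X\hat g+b.$$

Evaluating the first inequality at $X=a$ and the second at $X=a/\kappa$ gives the result. ∎

Three conditions of this kind force a polynomial to behave like a monomial on a whole interval.

**Lemma 5.5.** *Let $F$ be a polynomial with non-negative real coefficients, let $\kappa\ge2$ and $A\ge2\kappa$, and write $a\rightsquigarrow b$ for $F(a/\kappa)\le b\le F(a)$. Suppose that $1\rightsquigarrow1$, $A\rightsquigarrow B$, and $A^2\rightsquigarrow B^2$. Then there is $n\in\mathbb N$ such that, whenever $1\le a\le A$ and $a\rightsquigarrow b$,*

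$$\kappa^{-5n-3}a^n\ \le\ b\ \le\ \kappa^{5n+3}a^n.$$

*Proof.* Write $F=\sum_jF_jX^j$. Since $F(1)\ge1$, we have $F\ne0$, and so $B\ge F(A/\kappa)>0$. From $F(1/\kappa)\le1$ and $F(A^2/\kappa)\le B^2$ we obtain, for all $j$,

$$F_j\le\kappa^j\qquad\text{and}\qquad F_j\le B^2(\kappa/A^2)^j.\tag{3}$$

Since $F(A)\ge B$ and $\sum_{j\ge0}2^{-j-1}=1$, there is $n\in\mathbb N$ with

$$F_nA^n\ \ge\ 2^{-n-1}B\ \ge\ \kappa^{-n-1}B.$$

Combining this with each of the bounds in (3) gives

$$\kappa^{-2n-1}A^n\ \le\ B\ \le\ \kappa^{2n+1}A^n,$$

and hence $F_n\ge\kappa^{-3n-2}$.

Now let $1\le a\le A$ and $a\rightsquigarrow b$. Then $b\ge F_n(a/\kappa)^n\ge\kappa^{-4n-2}a^n$. For the upper bound, note that $\kappa a\ge2$ and $\kappa a/A^2\le1/2$. So by (3),

$$\begin{aligned}
b\ &\le\ \sum_{j\le n}(\kappa a)^j+B^2\sum_{j>n}(\kappa a/A^2)^j\\
&\le\ 2(\kappa a)^n+B^2(\kappa a/A^2)^n\\
&\le\ (2+\kappa^{4n+2})\,\kappa^na^n\ \le\ \kappa^{5n+3}a^n.\qquad∎
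\end{aligned}$$

### 5.3. The Reduction

Consider finite sets $E$ of equations of the forms

$$\xi_i=1,\qquad\xi_i+\xi_j=\xi_k,\qquad\xi_i\xi_j=\xi_k$$

in unknowns $\xi_1,\dots,\xi_m$. The Davis–Putnam–Robinson–Matiyasevich theorem says that every recursively enumerable set is Diophantine (see [9]). By moving negative terms across an equation and naming subterms, it follows that solvability of $E$ in positive integers is $\Sigma^0_1$-complete.

Given $E$, we form a constraint system with formula unknowns $f_1,\dots,f_m$ and scalar unknowns $\kappa,c,A$ and $u_i,v_i,d_i,B_i$ for $1\le i\le m$. For each $i$, it contains:

- **(a)** $2\le\kappa$ and $\kappa^{41}\le u_i\le v_i\le c\le d_i\le A$;
- **(b)** $\mathrm{Pow}(f_i;1,1)$, $\mathrm{Pow}(f_i;A,B_i)$, and $\mathrm{Pow}(f_i;A^2,B_i^2)$;
- **(c)** $\mathrm{Pow}(f_i;\kappa^{41},u_i)$, $\mathrm{Pow}(f_i;u_i,v_i)$, and $\mathrm{Pow}(f_i;c,d_i)$.

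For each equation in $E$ of the three forms above, it contains, respectively:

- **(d)** $d_i=c$, $\quad d_id_j=d_k$, $\quad\mathrm{Pow}(f_i;d_j,d_k)$.

Equalities here stand for pairs of inequations. The purpose of $u_i$ and $v_i$ is to make $c$ so large that the errors allowed by Lemma 5.5 cannot change an integer exponent. Let $\mathsf R_E$ be the rule obtained from this system by Lemma 5.2.

**Proposition 5.6.** *The following are equivalent:*

1. *$E$ has a solution in positive integers.*
2. *$\mathsf R_E$ is not admissible in the modal-multiplicative fragment.*
3. *$\mathsf R_E$ is not admissible in* K(A).

*Proof.* (1) ⇒ (2). Let $n_1,\dots,n_m$ solve $E$. Take $w=\Box p\to\Diamond p$, $f_i=\Diamond^{n_i}w$, $\kappa=\max(2,n_1,\dots,n_m)$, and

$$u_i=\kappa^{41n_i},\quad v_i=u_i^{n_i},\quad c=\max_iv_i,\quad d_i=c^{n_i},\quad A=\max_id_i,\quad B_i=A^{n_i}.$$

The scalar constraints hold, and every condition $\mathrm{Pow}(f_i;a,b)$ of the system has $b=a^{n_i}$. Lemma 5.3 supplies the auxiliary formulas. This is an integral solution, so Lemma 5.2 applies.

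(2) ⇒ (3). Every $\mathcal L_m$-formula is an $\mathcal L$-formula.

(3) ⇒ (1). By Lemma 5.2, the system has a solution. Take logarithms to base $\kappa$. By (a), (b), and Lemmas 5.4 and 5.5, there are $n_1,\dots,n_m\in\mathbb N$ such that

$$|\log b-n_i\log a|\ \le\ 5n_i+3\tag{4}$$

for every condition $\mathrm{Pow}(f_i;a,b)$ in (c) and (d).

If $n_i=0$, then (4) gives $\log u_i\le3$, contradicting (a). So $n_i\ge1$, and the error in (4) is at most $8n_i$. It follows that

$$\log u_i\ge41n_i-8n_i=33n_i,\qquad\log v_i\ge33n_i^2-8n_i\ge25n_i^2.$$

Put $M=\max_in_i$ and $t=\log c$. Then $t\ge25M^2$ by (a), and $|\log d_i-n_it|\le8M$ by (c) and (4). The constraints (d) now give the following bounds for the equations in $E$:

$$\begin{array}{ll}
\xi_i=1:&|n_i-1|\,t\le8M,\\
\xi_i+\xi_j=\xi_k:\quad&|n_i+n_j-n_k|\,t\le24M,\\
\xi_i\xi_j=\xi_k:&|n_in_j-n_k|\,t\le8M^2+16M.
\end{array}$$

For the last of these, we use

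$$|n_in_j-n_k|\,t\ \le\ n_i|n_jt-\log d_j|+|n_i\log d_j-\log d_k|+|\log d_k-n_kt|.$$

Each bound is at most $24M^2<t$, so each of the integers multiplying $t$ is zero. Hence $n_1,\dots,n_m$ solve $E$. ∎

A *basis* is a set of admissible rules by which the conclusion of every admissible rule can be derived from its premises and valid formulas.

**Theorem 5.7.** *Admissibility is $\Pi^0_1$-complete, and hence undecidable, for* K(A) *and for its modal-multiplicative fragment. Neither has a recursively enumerable basis of admissible rules.*

*Proof.* Hardness follows from Proposition 5.6. Since validity is decidable, non-admissibility can be confirmed by searching through substitutions, so admissibility is in $\Pi^0_1$. A rule derivable from admissible rules and valid formulas is admissible. A recursively enumerable basis would therefore make the set of admissible rules recursively enumerable, and hence decidable. ∎

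A negative solution to Hilbert's tenth problem over $\mathbb Q$ has recently been announced [13], which suggests another route from Section 5.1 to undecidability. Our proof does not depend on that result, and never uses rationality of the coefficients. It needs only (F1)–(F3) for the substituted formulas. So Proposition 5.6 remains true if $\mathcal L$ is expanded with connectives for multiplication by arbitrary real numbers.

## 6. Concluding Remarks

The division rules of [5] cannot be dropped or traded for finitely many sound rules of the same language, but they can be traded for one admissible rule. The property behind this rule is that validity of $\varphi\parallel\psi$ detects proportionality of valid formulas. The same property makes admissibility undecidable.

Several questions remain. Theorem 4.4(1) covers the S5 version of the fragment, but (split) is not admissible there, as the substitution of $\Box p$ for $p$ and $\lnot\Box p$ for $q$ shows. We do not know whether that fragment has a finite axiomatization by admissible rules. Our reduction uses an unbounded number of variables, and it would be interesting to know whether a fixed number suffices. Finally, Theorem 4.4(2) gives continuum many distinct logics between $\mathrm K_0$ and $\mathrm{K(A_m)}$, one for each set of primes. We do not know whether the least of them, $\mathrm K_0$, is decidable.
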